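# Optimal Strategies for Sellers in an Online Auction with Arbitrary Independent Increments

Claude

*Autonomous unpublished manuscript*

A seller with a reserve price watches a stream of bids and must decide when to close the auction. Guo solved this problem for Brownian bids, both with a linear waiting cost and with discounting. We solve both infinite-horizon problems for every random walk and every Lévy process, under only the moment conditions that a finite value requires. When the cost or discount rate exceeds its critical value, the seller waits while the bid stays in an interval. The width of the interval is the fee at which a trader who knows all future bids earns at that rate, or zero if no such fee exists. One expectation then locates the interval and another gives the value.

For the linear cost we derive closed forms for several models with jumps. When the variance is finite, we show that the greatest gain from waiting is at most $e$ times the gain for Brownian bids with the same mean and variance, and that $e$ is the best constant.

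Additional Key Words and Phrases: Lévy processes, online auctions, optimal stopping, random walks, truncated variation

## 1. INTRODUCTION

Many online sellers cannot collect all the offers before choosing one. A provider of spare network capacity, for example, must answer each offer as it arrives. The provider can fall back on a reserve price $l$ at any moment, and every delay costs money. If the current bid is high, it should be taken. If it is far below $l$, a recovery is not worth waiting for. The seller therefore needs two thresholds.

Guo [2002, Theorems 3 and 5] found these thresholds when the bid, or its logarithm, is a Brownian motion with drift; see also Guo and Shepp [2001]. Actual bids jump, and a bid that jumps can overshoot either threshold. The differential equation behind the Brownian solution then becomes a nonlocal equation with two unknown boundaries.

For one threshold this difficulty was overcome long ago. Darling et al. [1972] solved call-type problems for general random walks in terms of the maximum of the walk, and Mordecki [2002] did so for Lévy processes. Less is known for two thresholds.

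- Chang and Sheu [2013], following Boyarchenko [2006], price perpetual strangles for a class of jump diffusions with a nonzero Gaussian part.
- Christensen and Irle [2013] study discounted rewards with a guarantee. They show that the optimal rule is two-sided under weak conditions, and find it explicitly for Lévy processes with no upward jumps.
- For general Lévy processes, Mordecki and Salminen [2007], Christensen et al. [2013], and Mordecki and Oliú Eguren [2021] give representation and verification theorems. These require auxiliary functions that must first be found. The last paper finds them for the reward $|x|$ and a compound Poisson process with exponential jumps.

In this article we give formulas for both thresholds and for the value, in both of Guo's problems, for an arbitrary increment law. Jumps may go in both directions, lie on a lattice, or have infinite variance. No Gaussian part or smooth-fit assumption is needed. As in the one-sided theory, the answer is expressed through explicit functionals of the path. To our knowledge such formulas were not previously available.

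Our tool is the best profit of a trader who sees the future and pays a fee for each round trip. This is the upward truncated variation of Łochowski [2011], who also gave the trading interpretation. It is closely related to the overflow of a finite buffer, for which see Siegmund [1976], Asmussen and Pihlsgård [2007], and Andersen et al. [2015]. The general idea of proving optimality path by path with an anticipating process is due to Davis and Karatzas [1994]. What is new here is that this particular trader solves the seller's problem.

Section 2 sets up the model. Section 3 states the solutions and their consequences, and Section 4 gives an algorithm that learns the thresholds from past bids. Section 5 discusses the limits of the results. The longer proofs are in the appendices.

## 2. MATHEMATICAL FORMULATION

### 2.1 The Bid Model

Time runs through $\mathbb T=\{0,1,2,\dots\}$ or $\mathbb T=[0,\infty)$, and all times below belong to $\mathbb T$. Accordingly, $S$ is a random walk or a right-continuous Lévy process, with $S_0=0$ and $S$ not identically zero. Stopping times refer to its usual filtration. Put

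$$M_t=m+S_t,\qquad X_t=xe^{S_t},\qquad I_t=\inf_{s\le t}S_s .$$

### 2.2 Problem Formulation

*Problem A.* For a waiting cost $r$ per unit of time, find

$$V^*(m,l)=\sup_{\tau:\,E\tau<\infty}E[\max(M_\tau,l)-r\tau].$$

We assume $ES_1^+<\infty$ and write $\theta=ES_1\in[-\infty,\infty)$.

*Problem B.* For a discount rate $r$ and $x,l>0$, find

$$H^*(x,l)=\sup_\tau E[e^{-r\tau}\max(X_\tau,l);\ \tau<\infty].$$

We assume $\mu=\log Ee^{S_1}<\infty$.

By Fatou's lemma, both suprema are unchanged if only bounded stopping times are allowed. The *critical rate* $r_0$ is $\max(0,\theta)$ in Problem A and $\max(0,\mu)$ in Problem B. If the moment assumption fails, or if $r<r_0$, deterministic times already give an infinite value. We treat $r>r_0$, and return to $r=r_0$ in Remark 1.

### 2.3 Trading in Hindsight

Fix a fee $w\ge0$. A trader who knows the path of $S$ may hold at most one unit and pays $w$ on each purchase. Starting with nothing, the trader's best gain on $[t,T]$ is

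$$G(t,T)=\sup\sum_{i=1}^k(S_{v_i}-S_{u_i}-w),$$

where the supremum is over $k\ge0$ and $t\le u_1\le v_1\le\dots\le u_k\le v_k\le T$. Write $G_T=G(0,T)$, or $G_T(w)$ to show the fee. Define

$$\lambda_A(w)=\lim_{T\to\infty}\frac1T\,EG_T(w),\qquad 
\lambda_B(w)=\lim_{T\to\infty}\frac1T\log Ee^{G_T(w)}. \tag{1}$$

We also need the random variables

$$D_T=\sup_{t\le T}\min(S_t,\,w+I_t),\qquad D=\lim_{T\to\infty}D_T, \tag{2}$$

which take values in $[0,w]$. Put $\beta(w)=ED$.

The following facts are proved in Appendix A.

PROPOSITION 1. *In Problem A let $\phi(T)=EG_T$ and $\lambda=\lambda_A$. In Problem B let $\phi(T)=\log Ee^{G_T}$ and $\lambda=\lambda_B$. Under the respective moment assumption:*

(1) *The limit $\lambda(w)$ exists in $[0,\infty]$ and is finite for $w>0$. Whenever it is finite,*

$$\lambda(w)T-w\le\phi(T)\le\lambda(w)T. \tag{3}$$

(2) *The function $\lambda$ is convex and nonincreasing, with $\lambda(0+)=\lambda(0)$ and $\lambda(\infty)=r_0$.*

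Thus, for $r_0<r<\lambda(0)$, the equation

$$\lambda(w)=r \tag{4}$$

has exactly one positive root. We call it the *break-even fee*. If $r\ge\lambda(0)$, the break-even fee is defined to be $0$.

## 3. SOLUTIONS

### 3.1 Problem A

We first explain informally why the trader is relevant. Take an interval $[a,b]$ of length $w$, and let the trader choose whether to start with one unit bought at price $b$. While the bid stays in $[a,b]$, this choice can be postponed at no loss: selling the unit would bring at most $b$, and buying one on the market would cost at least $a+w=b$. If the trader earns $r$ per unit of time on average, the value of this choice should therefore grow at rate $r$ inside the interval. That is just what the seller's value function must do.

The next theorem, proved in Appendix B, makes this exact.

THEOREM 2. *Let $S$ be a random walk or Lévy process with $ES_1^+<\infty$, and let $r>\max(0,\theta)$. Let $w$ be the break-even fee for $\lambda_A$, define $D$ by (2), and set*

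$$b=l+ED,\qquad a=b-w .$$

*Then*

$$V^*(m,l)=E\max(l,\ m+D-ED), \tag{5}$$

*and $\tau^*=\inf\{t\ge0:M_t\notin(a,b)\}$ is optimal. If $w>0$, the first exit from $[a,b]$ is also optimal.*

*The same conclusions hold if one starts with any $w>0$ and takes $r=\lambda_A(w)$.*

The two free boundaries are thus found one step at a time. The monotone equation (4) gives their distance, and $ED$ gives their position.

### 3.2 Problem B

For the discounted problem, the growth rate of the trader's expected wealth replaces the rate of expected gain.

THEOREM 3. *Let $S$ be a random walk or Lévy process with $\mu<\infty$, and let $r>\max(0,\mu)$. Let $w$ be the break-even fee for $\lambda_B$. Let $\zeta$ be a random time in $\mathbb T$, independent of $S$, with $P(\zeta\ge t)=e^{-rt}$. Set*

$$R=\max(D_\zeta,\ w+I_\zeta),\qquad b=Ee^R,\qquad a=e^{-w}b .$$

*Then*

$$H^*(x,l)=E\max\Big(l,\ \frac{xe^R}{Ee^R}\Big),$$

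*and $\tau^*=\inf\{t\ge0:X_t\notin(al,bl)\}$ is optimal.*

This is also proved in Appendix B.

*Remark 1.* In both problems the value at $r=r_0$ is the increasing limit of the above values as $r\downarrow r_0$, because this limit commutes with the supremum over bounded stopping times. For example, let $\theta<0$ and suppose $\bar S=\sup_tS_t$ has finite mean. Unless $S$ is nonincreasing, (3) gives $\lambda_A(w)\ge\sup_T E(S_T-w)^+/T>0$ for every $w$. Hence $w\to\infty$ and $D\uparrow\bar S$ as $r\downarrow0$. Formula (5) becomes $E\max(l,m+\bar S-E\bar S)$, the one-sided formula of Darling et al. [1972].

### 3.3 Closed Forms

Let $0<y<w$. Directly from (2),

$$P(D>y)\le P(S\text{ goes above }y\text{ before going below }y-w)\le P(D\ge y). \tag{6}$$

So the law of $D$ is known whenever the gambler's ruin probabilities of $S$ are known.

COROLLARY 4. *In Problem A let $r_0<r<\lambda_A(0)$.*

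(1) *Let $S$ be a random walk, and let $\xi$ be a copy of $S_1$ independent of $D$. Then*

$$D\overset{d}{=}\min\big(w,(D+\xi)^+\big),\qquad \lambda_A(w)=E(D+\xi-w)^+ . \tag{7}$$

*If the steps are $+1$ and $-1$ with probabilities $p$ and $1-p$, then $\lambda_A(n)=p\big/\sum_{j=0}^n\big(\frac{1-p}{p}\big)^j$ at integers $n\ge0$, and $\lambda_A$ is linear between them.*

(2) *Let $S$ be a Lévy process with no upward jumps and nonmonotone paths. Let $W$ be its scale function, defined by $\int_0^\infty e^{-sz}W(z)\,dz=1/\log Ee^{sS_1}$ for large $s$, and put $\overline W(z)=\int_0^zW$. Then*

$$W(w)=\frac1r,\qquad b=l+r\overline W(w),\qquad V^*(m,l)=l+r\overline W(m-a)\quad(a\le m\le b).$$

(3) *Let $S$ be a strictly stable Lévy process of index $\alpha\in(1,2)$, with Lévy density $c_\pm|y|^{-1-\alpha}$ for $\pm y>0$, where $c_+,c_->0$. Put $\rho=P(S_1>0)$. Then*

$$w=\left(\frac{c_+\,\Gamma(\alpha-1)\,\Gamma(1-\alpha\rho)}{r\,\alpha\,\Gamma(\alpha-\alpha\rho)}\right)^{1/(\alpha-1)},\qquad a=l-(1-\rho)w,\qquad b=l+\rho w,$$

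*and $D/w$ has the $\mathrm{Beta}(\alpha\rho,\alpha-\alpha\rho)$ law.*

The proof is in Appendix C. Equation (7) says that $w$ is the size of a buffer, fed by the bid increments, that overflows at mean rate $r$. Overflow rates of this kind, including those for stable input, are studied in Andersen et al. [2015].

*Remark 2.* For Brownian motion with drift $\theta\ne0$ and variance $\sigma^2$, we have $W(z)=(1-e^{-2\theta z/\sigma^2})/\theta$. Part (2) gives

$$a=l+\frac{\sigma^2}{2\theta}\Big(\frac{r-\theta}{\theta}\ln\frac r{r-\theta}-1\Big),\qquad 
b=l+\frac{\sigma^2}{2\theta}\Big(\frac r\theta\ln\frac r{r-\theta}-1\Big). \tag{8}$$

This is Guo's solution, apart from a misprint there that inverts the ratio inside the logarithm for $a$.

### 3.4 Comparison with Brownian Bids

A seller may know only the mean and variance of the increments. The Brownian answer still carries information in that case. Define the greatest gain from waiting by

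$$\Pi=\sup_m\,[V^*(m,l)-\max(m,l)].$$

THEOREM 5. *Let $S$ be a random walk or Lévy process with $ES_1=\theta$ and $\operatorname{Var}S_1=\sigma^2\in(0,\infty)$, and let $r>\max(0,\theta)$. The thresholds of Theorem 2 satisfy*

$$r(l-a)+(r-\theta)(b-l)\le\sigma^2/2, \tag{9}$$

*with equality for Brownian motion. If $\Pi_{\rm BM}$ is the value of $\Pi$ for Brownian motion with the same $\theta$, $\sigma$ and $r$, then*

$$\Pi\le\frac{\sigma^2}{2\big(\sqrt r+\sqrt{r-\theta}\big)^2}\le e\,\Pi_{\rm BM}. \tag{10}$$

*No constant smaller than $e$ bounds $\Pi/\Pi_{\rm BM}$ over all such processes and parameters.*

The proof is in Appendix C. When $\theta<0$ and $r\downarrow0$, inequality (9) reduces to the bound $E\bar S\le\sigma^2/(2|\theta|)$ of Kingman [1962], whose squaring argument we adapt. When $\theta=0$, the classical inequality $E|S_\tau|\le\sigma\sqrt{E\tau}$ already gives $\Pi\le\Pi_{\rm BM}$. The theorem shows that with a drift, Brownian motion need not be extremal. Other moment bounds for stopped sums are given by Taylor [1972] and Dubins and Schwarz [1988].

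## 4. A MEMORYLESS ALGORITHM WITH LEARNED THRESHOLDS

Equation (7) lets the seller calibrate Problem A without fitting a model. The input is a record $\xi_1,\dots,\xi_n$ of increments from earlier auctions. Once the thresholds are set, each decision uses only the current bid.

```
PROCEDURE BUFFER(w)
  d = 0; overflow = 0; total = 0
  for i = 1, ..., n
    y = d + ξ_i
    overflow = overflow + max(y − w, 0)
    d = min(w, max(y, 0))
    total = total + d
  return rate(w) = overflow/n and level(w) = total/n

ALGORITHM SELLER(r, l)
  find, by bisection on [0, Σ|ξ_i|] and to accuracy 1/n,
    the least w with rate(w) ≤ r
  b = l + level(w); a = b − w
  for t = 0, 1, 2, ...
    if M_t ≥ b then accept M_t and stop
    if M_t ≤ a then take the reserve l and stop
```

For lattice bids, the return of a threshold rule need not be continuous in the thresholds. We avoid this difficulty through the last sentence of Theorem 2: every interval is exactly optimal for some reserve and some cost. Wald and Wolfowitz [1948] used an analogous fact about sequential tests.

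PROPOSITION 6. *Let $S$ be a fixed random walk with finite variance $\sigma^2$, and fix $r$ with $\max(0,\theta)<r<ES_1^+$. Suppose the record consists of independent copies of $S_1$, independent of the current auction. Then the expected return of SELLER, given the record, is within $O_P(n^{-1/2})$ of $V^*(m,l)$, uniformly in $m$ and $l$.*

PROOF. Let $\tau'$ be the exit time from any bounded interval $(a',b')$. By Theorem 2 it is optimal for the reserve $l'=b'-\beta(b'-a')$ and the cost $r'=\lambda_A(b'-a')$. Since $\max(z,l)-\max(z,l')$ always lies between $0$ and $l-l'$, the loss of $\tau'$ in the true problem is at most

$$|l-l'|+|r-r'|\,|E\tau'-E\tau^*|. \tag{11}$$

Let $w$ be the break-even fee. It is positive because $\lambda_A(0)=ES_1^+$. Let $\hat w$ be the computed fee.

By the recursion (15) in Appendix C, $n\cdot\mathrm{rate}(z)$ equals $G_n(z)$ for the reversed record. So $\mathrm{rate}(z)$ is nonincreasing in $z$, and by (3) its mean is within $z/n$ of $\lambda_A(z)$. Changing one increment by $\delta$ changes $G_n$ by at most $|\delta|$. The Efron–Stein inequality therefore gives $\operatorname{Var}\mathrm{rate}(z)\le\sigma^2/n$. By Proposition 1 there is $c>0$ with $|\lambda_A(w\pm\delta)-r|\ge c\delta$ for small $\delta>0$. Chebyshev's inequality at $w\pm\delta$ now gives $\hat w-w=O_P(n^{-1/2})$.

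Since $ES_1^+>\theta$, negative steps occur. A run of some fixed length therefore empties the buffer of size $w$ from every state, with positive probability. Hence the mean buffer content converges geometrically to $\beta(w)$, and its covariances decay geometrically. It follows that $\mathrm{level}(w)-\beta(w)=O_P(n^{-1/2})$.

Both $\mathrm{level}$ and $\beta$ are 1-Lipschitz, and $\lambda_A$ is Lipschitz near $w$. So $l'-l=\mathrm{level}(\hat w)-\beta(\hat w)$ and $r'-r$ are both $O_P(n^{-1/2})$. Exit times from intervals of length at most $w+1$ have uniformly bounded means, and (11) finishes the proof. $\square$

## 5. CONCLUDING REMARKS

The two-threshold solution of the seller's problem survives for every increment law with the necessary moment, and it keeps a simple form. The linear and discounted problems use the same hindsight gain, through $EG_T$ and $\log Ee^{G_T}$ respectively.

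The general formulas are not elementary for every law, since they contain its gambler's ruin probabilities. We have also kept two assumptions of the original model: an infinite horizon, and stationary independent increments. With a deadline or with returning bidders, the thresholds would in general move over time. Our theorems do not cover those cases.

## APPENDIX A. PROPERTIES OF THE HINDSIGHT GAIN

Let

$$K(t,T)=\sup_{t\le v\le T}\{S_v-S_t+G(v,T)\},\qquad K_T=K(0,T).$$

This is the best gain of a trader who already holds a unit at time $t$. By right-continuity, the suprema defining $G_T$ and $K_T$ may be restricted to dyadic times and $T$, so both are measurable.

LEMMA 7. *$K_T-G_T=D_T$. If the range of $S$ on $[0,T]$ exceeds $w$, then $D_T=D$.*

PROOF. Fix $t\le T$ and a trading plan for $G_T$. If the plan makes no purchase before $t$, a trader who holds a unit can sell at $t$ and then follow the plan, gaining an extra $S_t$. If its first purchase is at $u<t$, that trader can omit the purchase, gaining an extra $S_u+w\ge w+I_t$. Hence $K_T\ge G_T+D_T$.

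Conversely, take a plan for $K_T$ whose first sale is at $v$. By (2), either $S_v\le D_T$ or $w+I_v\le D_T$. In the first case, delete the sale. In the second, insert a purchase at a time $u\le v$ with $S_u<I_v+\varepsilon$. Either change gives a plan for $G_T$ and loses at most $D_T+\varepsilon$. This proves the identity.

If the range exceeds $w$, some $t\le T$ has $S_t>w+I_T$, so $D_T\ge w+I_T$. Every term of (2) after time $T$ is at most $w+I_T$. $\square$

The next lemma is the key step.

LEMMA 8. *Let $b-a=w$, and for $0\le t\le T$ put*

$$Y_t=\max\{G(t,T),\ M_t-b+K(t,T)\}.$$

*Then $Y_t\le Y_0$, with equality if $M_s\in[a,b]$ for all $s<t$.*

PROOF. Regard a purchase at $u$ as costing $M_u+w$ and a sale at $v$ as paying $M_v$. Then $Y_t$ is the supremum of the profits of plans that end with no unit, make all their transactions in $[t,T]$, and start either with no unit or with a unit bought at price $b$. This family shrinks as $t$ grows, so $Y_t\le Y_0$.

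Suppose $M_s\in[a,b]$ for $s<t$. Take a plan for $Y_0$ whose first transaction is at a time $s<t$.

- If that transaction is a sale, delete it and start with no unit. The profit changes by $b-M_s\ge0$.
- If it is a purchase, delete it and start with a unit bought at $b$. The profit changes by $M_s+w-b\ge0$.

After finitely many such steps we have a plan for $Y_t$ with at least the original profit. $\square$

PROOF OF PROPOSITION 1.

*Finiteness.* Let $w>0$. For a random walk, $G_T$ is at most the sum of the positive parts of the steps, so $\phi(T)<\infty$.

For a Lévy process write $S=S'+J-J'$ with independent terms. Here $J$ and $-J'$ are the sums of the jumps above $1$ and below $-1$. Then $G_T\le G'_T+J_T$, where $G'$ is the gain for $S'$. By independence, $J_T$ inherits the assumed first or exponential moment of $S$.

Let $\sigma_1,\sigma_2,\dots$ be the successive times at which $S'$ has moved by at least $w/2$ since the previous such time, and let $N$ count those in $[0,T]$. The step function that samples $S'$ at these times stays within $w/2$ of $S'$. Hence $G'_T$ is at most its total variation, which is at most $N(w/2+1)$. Also

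$$P(N\ge k)\le e^{sT}(Ee^{-s\sigma_1})^k,$$

and $Ee^{-s\sigma_1}\to0$ as $s\to\infty$. So $N$ has all exponential moments, and $\phi(T)<\infty$.

*Part (1).* Joining two plans, or splitting a plan at $t$ at the price of one more fee, gives

$$G(0,t)+G(t,T)\le G(0,T)\le G(0,t)+G(t,T)+w .$$

The two pieces are independent. Thus $\phi$ is superadditive and $\phi+w$ is subadditive. Since $\phi$ is nondecreasing, Fekete's lemma gives $\lambda(w)=\sup_{T>0}\phi(T)/T$ and (3).

*Part (2).* The gain $G_T(w)$ is a supremum of nonincreasing affine functions of $w$. So $\lambda$ is nonincreasing and convex, by Hölder's inequality in Problem B. Monotone convergence and $\lambda=\sup_T\phi(T)/T$ give $\lambda(0+)=\lambda(0)$. The bound $G_T\ge(S_T-w)^+$ gives $\lambda\ge r_0$.

It remains to show that $\lambda(\infty)\le r_0$. Let $w\ge2$ and cut $[0,nh]$ into blocks of length $h$. Given a plan, charge $w/2$ to each transaction interior to a block and waive the other fees.

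A block with no interior transaction contributes at most the positive part of its increment. A block with $k\ge1$ interior transactions contains at most $k$ holding periods. Their increments sum to at most $k$ plus the block's best gain with fee $1$. Therefore $G_{nh}(w)$ is at most a sum of $n$ independent copies of

$$\max\{S_h^+,\ G_h(1)+1-w/2\}.$$

Letting $w\to\infty$ and using dominated convergence,

$$\lambda_A(\infty)\le\frac{ES_h^+}{h},\qquad \lambda_B(\infty)\le\frac1h\log(1+e^{\mu h}).$$

As $h\to\infty$ through the integers, the second bound tends to $\max(0,\mu)$. The first tends to $\max(0,\theta)$, by the law of large numbers and the uniform integrability of $S_h^+/h$. $\square$

## APPENDIX B. PROOFS OF THEOREMS 2 AND 3

It suffices to treat $r=\lambda(w)<\infty$ with $w\ge0$. Indeed, if $r>\lambda(0)$, the case $w=0$ shows that immediate stopping is optimal at rate $\lambda(0)$, and it remains optimal at any larger rate.

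Since $S$ is not identically zero, $P(|S_s|>w)>0$ for some $s$. Exit times from intervals of length $w$ therefore have exponential tails, uniformly in the starting point.

PROOF OF THEOREM 2. Define

$$\kappa(T)=EG_T-rT,\qquad v_T(z)=E(z-b+D_T)^+,\qquad v(z)=E(z-b+D)^+ .$$

By (3), $-w\le\kappa\le0$. Also $\sup_z|v(z)-v_T(z)|\le E(D-D_T)\to0$.

Let $\tau\le h$ be a stopping time and let $T\ge h$. Lemma 7 and the strong Markov property give

$$E[Y_\tau\mid\mathcal F_\tau]=r(T-\tau)+\kappa(T-\tau)+v_{T-\tau}(M_\tau).$$

By Lemma 8,

$$E[\kappa(T-\tau)+v_{T-\tau}(M_\tau)-r\tau]\le\kappa(T)+v_T(m),$$

with equality if $\tau$ is no later than the first exit from $[a,b]$.

Average over $T\in[h,h+n)$, using counting or Lebesgue measure. The average of $\kappa(T-\tau)-\kappa(T)$ telescopes and is at most $hw/n$ in absolute value. Letting $n\to\infty$ gives

$$E[v(M_\tau)-r\tau]\le v(m), \tag{12}$$

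with equality under the same condition.

Since $b=l+ED$, Jensen's inequality gives $v(z)\ge(z-l)^+$. Since $0\le D\le w$, we have $a\le l\le b$, with $v(z)=0$ for $z\le a$ and $v(z)=z-l$ for $z\ge b$. Hence

$$l+v(z)\ge\max(z,l),\quad\text{with equality for }z\notin(a,b). \tag{13}$$

Together, (12) and (13) give $V^*(m,l)\le l+v(m)$.

Now let $\tau$ be the first exit from $(a,b)$ or from $[a,b]$. By right-continuity, $M_\tau\notin(a,b)$. Equality in (12) for $\tau\wedge h$ reads

$$v(m)=E[v(M_\tau);\tau\le h]+E[v(M_h);\tau>h]-rE(\tau\wedge h).$$

The middle term is at most $wP(\tau>h)$. Let $h\to\infty$ and use (13). We obtain $l+v(m)=E[\max(M_\tau,l)-r\tau]$. Thus $\tau$ is optimal and $V^*=l+v$, which is (5). $\square$

PROOF OF THEOREM 3.

*Step 1: a candidate.* Define measures on $[0,w]$ by

$$Q_T(\cdot)=E[e^{G_T-rT};\ D_T\in\cdot\,].$$

By (3) their masses lie in $[e^{-w},1]$. Along a subsequence, their averages over $T\in[0,n)$ converge weakly to $c\pi$, where $c>0$ and $\pi$ is a probability measure. For the moment put $b=\int e^z\pi(dz)$ and $a=e^{-w}b$, so that $a\le1\le b$. Define

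$$u(x,l)=\int\max(l,xe^z/b)\,\pi(dz),$$

and define $u_T$ in the same way with $Q_T$ in place of $\pi$. By Jensen's inequality $u(x,l)\ge\max(x,l)$. Equality holds for $x\notin(al,bl)$, because $\pi$ is carried by $[0,w]$.

*Step 2: verification.* Apply Lemma 8 to $\log(X_t/l)$ and the interval $[\log a,\log b]$. Then

$$le^{Y_t}=e^{G(t,T)}\max\big(l,\ X_te^{K(t,T)-G(t,T)}/b\big).$$

For a stopping time $\tau\le h\le T$, Lemmas 7 and 8 and the strong Markov property give

$$E[e^{-r\tau}u_{T-\tau}(X_\tau,l)]\le u_T(x,l),$$

with equality if $\tau\le\tau^*$.

Average over $T\in[h,h+n)$. We have $0\le u_T(x,l)\le\max(l,x/a)$ for all $T$ and $x$, so shifting the averaging window by at most $h$ does not affect the limit. Moreover $X_\tau\le xe^{G_h+w}$, which is integrable. Dominated convergence along the subsequence, followed by division by $c$, gives

$$E[e^{-r\tau}u(X_\tau,l)]\le u(x,l),$$

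again with equality if $\tau\le\tau^*$. The inequality gives $H^*\le u$. Apply the equality to $\tau^*\wedge h$ and note that $u(X_h,l)\le bl$ on $\{\tau^*>h\}$. Letting $h\to\infty$ shows that $\tau^*$ attains $u$. So $H^*=u$ for all $x,l>0$.

*Step 3: $\pi$ is the law of $R$.* This is trivial if $w=0$. Otherwise let $0<y<w$ with $\pi(\{y\})=0$, and take $x=be^{-y}$. For $l=1$, the optimal time is the exit time $\tau_y$ of $S$ from $(y-w,y)$. Let $F=\{S_{\tau_y}\le y-w\}$. The affine function

$$l\mapsto l\,E[e^{-r\tau_y};F]+E[e^{-r\tau_y}X_{\tau_y};F^c]$$

is at most $H^*(x,l)=\int\max(l,e^{z-y})\,\pi(dz)$ and equals it at $l=1$. Their derivatives at $l=1$ must agree, so

$$\pi([0,y))=E[e^{-r\tau_y};F]=P(F,\ \tau_y\le\zeta). \tag{14}$$

Suppose $R<y$. Then $I_\zeta<y-w$, so $\tau_y\le\zeta$. The exit is downward, since an upward exit would give $D_\zeta\ge y$.

Conversely, suppose $F$ holds and $\tau_y\le\zeta$. Then $S_t<y$ for $t<\tau_y$ and $w+I_t\le y$ for $t\ge\tau_y$, so $R\le y$.

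Hence (14) lies between $P(R<y)$ and $P(R\le y)$. The two laws on $[0,w]$ thus have the same distribution function outside a countable set, and so they coincide. $\square$

## APPENDIX C. PROOFS OF COROLLARY 4 AND THEOREM 5

PROOF OF COROLLARY 4.

(1) Put $y=S_1+K(1,T)-G(1,T)$. Considering whether a unit is held during the first step gives

$$G_T=G(1,T)+(y-w)^+,\qquad K_T=G(1,T)+y^+,\qquad D_T=\min(w,y^+). \tag{15}$$

Here $y$ is distributed as $\xi+D_{T-1}$. Thus $EG_T-EG_{T-1}=E(\xi+D_{T-1}-w)^+$, and letting $T\to\infty$ gives (7).

For steps $\pm1$, (7) becomes $\lambda_A(w)=p\int_{w-1}^wP(D>y)\,dy$. By (6), for almost every $y>0$ in this range the integrand is the probability of reaching $\lceil y\rceil$ before $-1$. This equals $1/\sum_{j=0}^{\lceil y\rceil}((1-p)/p)^j$, an expression that is also correct for $-1<y<0$. The claim follows.

(2) We use the two-sided exit formulas [Kyprianou 2014, Theorems 8.1 and 8.7]. Started at $z\in(0,w)$, the process leaves $[0,w]$ upward with probability $W(z)/W(w)$, and the exit time has mean

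$$E\tau=\frac{W(z)\overline W(w)}{W(w)}-\overline W(z)>0 .$$

By (6), the function $v$ of Appendix B satisfies $v(a+z)=\overline W(z)/W(w)$. An upward exit has no overshoot, so Theorem 2 gives

$$\frac{\overline W(z)}{W(w)}=\frac{\overline W(w)}{W(w)}\cdot\frac{W(z)}{W(w)}-rE\tau .$$

Comparing the two displays gives $r=1/W(w)$. The other formulas follow from $V^*=l+v$ and $b=l+v(b)$.

(3) By Rogozin [1972], the probability of leaving $[0,1]$ upward from $z$ is the $\mathrm{Beta}(\alpha-\alpha\rho,\alpha\rho)$ distribution function at $z$. By (6) and scaling, this is the law of $Z/w$, where $Z=w-D$. In particular $ED=\rho w$.

The function $v(a+z)=E(z-Z)^+$ is Lipschitz on $\mathbb R$ and smooth for $0<z<w$. The equality case of (12) and Dynkin's formula therefore give, for such $z$,

$$r=\int\big[v(a+z+y)-v(a+z)-yv'(a+z)\big]\,\nu(dy),$$

where $\nu$ is the Lévy measure. By Tonelli's theorem this says

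$$\alpha(\alpha-1)\,r=c_+E[(Z-z)^{1-\alpha};Z>z]+c_-E[(z-Z)^{1-\alpha};Z<z].$$

Let $z\downarrow0$. Since there are upward jumps, $\alpha\rho<1$. The event $\{Z\le2z\}$ contributes $O(z^{1-\alpha\rho})$, which tends to $0$. On its complement, $(Z-z)^{1-\alpha}\le(Z/2)^{1-\alpha}$, which is integrable. Hence

$$\alpha(\alpha-1)\,r=c_+EZ^{1-\alpha}=c_+w^{1-\alpha}\,\frac{\Gamma(\alpha)\Gamma(1-\alpha\rho)}{\Gamma(\alpha-\alpha\rho)}.$$

Solving for $w$ completes the proof. $\square$

PROOF OF THEOREM 5. Write $q=r-\theta$ and $\beta=ED$, so that $b-l=\beta$ and $l-a=w-\beta$. If $w=0$, then (9) and the first inequality of (10) are trivial. In Steps 1 and 2 we assume $w>0$.

*Step 1: inequality (9).* First let $S$ be a random walk. Put $y=D+\xi$ and $D'=\min(w,y^+)$. By (7), $D'$ has the law of $D$. Consequently $E(y-D')=\theta$, $E(y-w)^+=\lambda_A(w)$ and $Ey^-=\lambda_A(w)-\theta$. Take expectations in the identity

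$$(y-\beta)^2=(D'-\beta)^2+2(w-\beta)(y-w)^++2\beta y^-+(y-D')^2 .$$

The left side has mean $\operatorname{Var}D+\sigma^2+\theta^2$, and $E(y-D')^2\ge\theta^2$. So, for every fee $w>0$,

$$\lambda_A(w)(w-\beta)+(\lambda_A(w)-\theta)\beta\le\sigma^2/2. \tag{16}$$

For a Lévy process, apply (16) to its values on the grid $2^{-k}\mathbb N$ and multiply by $2^k$. For integer $T$, the grid versions of $G_T$ and $K_T$ increase to $G_T$ and $K_T$ as $k\to\infty$. Since $\lambda_A=\sup_{T\in\mathbb N}EG_T/T$, the grid rates per unit time increase to $\lambda_A(w)$. The range of $S$ on the integers is almost surely unbounded, so Lemma 7 shows that the grid versions of $D$ converge to $D$. Thus (16) passes to the limit.

Taking the break-even fee gives (9). For Brownian motion, equality follows from (8) if $\theta\ne0$. If $\theta=0$, it follows from Corollary 4(2), which gives $w=\sigma^2/(2r)$ and $D$ uniform on $[0,w]$.

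*Step 2: the first inequality of (10).* The function $v$ is nondecreasing and 1-Lipschitz, so $\Pi=v(l)=E(D-\beta)^+$. Convexity on $[0,w]$ gives $\Pi\le\beta(w-\beta)/w$. We may assume $0<\beta<w$, since otherwise $\Pi=0$. By the Cauchy–Schwarz inequality and (9),

$$(\sqrt r+\sqrt q)^2\le\Big(\frac1{w-\beta}+\frac1\beta\Big)\big(r(w-\beta)+q\beta\big)\le\frac{w}{\beta(w-\beta)}\cdot\frac{\sigma^2}2 .$$

*Step 3: the second inequality of (10).* If $\theta=0$, then $\Pi_{\rm BM}=\sigma^2/(16r)$ and the claim is immediate.

Let $\theta>0$, and put $s=\ln(r/q)$ and $u=1-s/(e^s-1)\in(0,1)$. By (8), $u=2\theta(l-a)/\sigma^2$ for Brownian motion. Corollary 4(2) then gives

$$\Pi_{\rm BM}=\frac{r\sigma^2}{2\theta^2}(e^{-u}-1+u).$$

The ratio $(e^{-u}-1+u)/u^2=\int_0^1(1-t)e^{-tu}\,dt$ decreases in $u$ and equals $1/e$ at $u=1$. Also $\sinh(s/2)\ge s/2$ gives $u\ge1-\sqrt{q/r}$. Since $\theta=r-q$,

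$$e\,\Pi_{\rm BM}\ge\frac{\sigma^2(\sqrt r-\sqrt q)^2}{2\theta^2}=\frac{\sigma^2}{2(\sqrt r+\sqrt q)^2}.$$

For $\theta<0$, Wald's identity gives $ES_\tau^+-rE\tau=E(-S_\tau)^+-qE\tau$. This exchanges $r$ and $q$ and reduces the claim to the case of positive drift.

*Step 4: sharpness.* Fix $\theta<0$ and $\sigma$. For $j>0$ let

$$S_t=jN_t-(|\theta|+\sigma^2/j)\,t,$$

where $N$ is a Poisson process of rate $\sigma^2/j^2$. This process has mean $\theta$ and variance $\sigma^2$ per unit time. The Pollaczek–Khinchine formulas give

$$E\bar S=\frac{\sigma^2}{2|\theta|},\qquad P(\bar S=0)=\frac{|\theta|}{|\theta|+\sigma^2/j}.$$

By Remark 1, as $r\downarrow0$,

$$\Pi\to E(\bar S-E\bar S)^+=E(E\bar S-\bar S)^+\ge P(\bar S=0)\,\frac{\sigma^2}{2|\theta|}.$$

For Brownian motion, $\bar S$ is exponential with the same mean, so $\Pi_{\rm BM}\to\sigma^2/(2e|\theta|)$. Letting first $r\downarrow0$ and then $j\to\infty$, the ratio $\Pi/\Pi_{\rm BM}$ approaches $e$. $\square$
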